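# Exact Worst-Case Rates for Benign Overfitting in Physics-Informed Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wong, Wu, Liu and Lu argued that minimum norm interpolation can be consistent in fixed dimension when the unknown function is observed through a differential operator. Their risk bounds contain powers of a concentration coefficient that may grow polynomially with the sample size $n$. Under their assumptions, we remove this coefficient and determine the worst-case variance up to logarithms, for interpolation and for every weak power-law ridge. In the regime where the operator smooths the error, we also determine the worst-case bias.

Let $j^{-a}$ be the eigenvalue decay of the transformed kernel, and let $n^{-\tau}$, $0<\tau\le1$, be the variance predicted under perfect concentration. The worst-case variance of the interpolator is $n^{-\min\{\tau,(1+\tau)(2-a)\}}$ for $a\le2$ and $n^{a-2}$ for $a\ge2$. Any amount of smoothing therefore makes overfitting benign when $a<2$, while no order of the operator guarantees this when $a>2$. The upper bounds extend to operators that do not commute with the kernel.

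## 1 Introduction

Physics-informed methods recover a function $f^*$ from noisy values of $\mathcal Af^*$, where $\mathcal A$ is a known differential operator. The data are
$$y_i=\mathcal Af^*(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
at independent points $x_i$. Given a kernel Sobolev norm $\|\cdot\|_\beta$, two standard estimators are the following.

**Regularized least squares:** $\ \hat f=\arg\min_f\frac1n\sum_i(\mathcal Af(x_i)-y_i)^2+\gamma_n\|f\|_\beta^2$.

**Minimum norm interpolation** ($\gamma_n=0$): $\ \hat f=\arg\min\{\|f\|_\beta:\mathcal Af(x_i)=y_i\text{ for all }i\}$.

In ordinary regression, interpolation with a Sobolev kernel is inconsistent in fixed dimension [6, 7, 8]. Wong, Wu, Liu and Lu [1] observed that inverse problems may behave differently, because $\mathcal A^{-1}$ damps the high frequencies that fit the noise. In the notation of Table 1, their Theorem 4.2 bounds the variance and bias of the interpolator by
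$$V\le\sigma^2\rho_{k,n}^2\,\tilde O(n^{\max\{b,-1\}}),\qquad B\le\rho_{k,n}^3\,\tilde O(n^{b-\min\{s,2a\}}).\tag{1}$$
Here $\rho_{k,n}$ is a condition number for the high-frequency part of the kernel matrix, and their assumptions give only $\rho_{k,n}=\tilde O(n^{a-1})$. The variance bound then decays only if $2(a-1)<\min\{-b,1\}$, which forces $a<3/2$. This leaves two questions.

> *How much of the loss caused by the concentration coefficient is real?*
>
> *Can an operator of high enough order always make overfitting benign?*

We answer the first with matching upper and lower bounds. The answer to the second is no.

| Exponent | Meaning |
|---|---|
| $a=2p+\lambda\beta$ | eigenvalue decay of the kernel induced on $\mathcal Af$ |
| $b=2p+\lambda\beta'$ | strength of the error norm, seen on $\mathcal Af$ |
| $s=2p+\lambda r$ | smoothness of $\mathcal Af^*$ |
| $\tau=\min\{1,(-b)_+\}$ | usable smoothing |

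*Table 1. The parameters $\lambda,p,r,\beta,\beta'$ are those of [1] and are defined in Section 2.*

### 1.1 Related Works

**Physics-informed learning.** Rates for regularized estimators are studied in [11] and, in related models, in [13, 14]. Kernel interpolation is used as a PDE solver in [12]. The closest work is [1]. We know of no later improvement of (1) and no matching lower bound.

**Kernel interpolation.** The splitting into low and high frequencies comes from [4, 5]. Barzilai and Shamir [2] introduced the feature assumption and the concentration coefficient used in [1]. For regression ($b=0$), [2, 3] give $V=\sigma^2\tilde O(n^{2(a-1)})$, and [3] obtains the bias rate $n^{-\min\{s,2a\}}$ for $s>a$. Yang [9] proves inconsistency in norms stronger than $L^2$. The effect of unusually close sample points appears in [7, 10]. Our main concern is the opposite regime, $b<0$.

**Tools.** We view coefficients of the estimator as quadrature rules, as in [15]. Our sampling inequality follows the dyadic argument of [16], and our martingale inequality is Tropp's [17]. The leave-one-out and rank-one update formulas are classical.

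### 1.2 Contribution and Technical Challenges

- **The exact variance exponent.** For interpolation we replace the loss $n^{2(a-1)}$ in (1) by $n^{(a-2+\tau\min\{1,a-1\})_+}$. This is smaller for every $a>1$, and we prove that it is optimal.
- **The exact bias exponent for $b\le0$.** In the worst case the operator does not reduce the bias. This corrects the bias bound in (1) for very negative $b$.
- **No common eigenbasis.** For $b\le0$, the upper bounds use $\mathcal A^{-1}$ only through its singular values.
- **The main difficulty.** Noise is amplified at points that the rest of the sample almost determines. Such points are rare. To gain from the operator at the optimal rate, we must also show that smooth functions cannot concentrate on them. We prove this with a matrix martingale estimate that closes across frequency scales (Lemma B.1).

## 2 Preliminaries, Notations, and Assumptions

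The points $X=(x_1,\dots,x_n)$ are i.i.d. from a distribution $P$ on $\mathcal X$. The noise is independent of $X$, with mean zero and covariance $\sigma^2I$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(P)$, and $|\cdot|$ for the Euclidean norm. Constants $c,C$ depend only on the exponents and the constants in the assumptions. The symbols $\tilde O,\tilde\Omega$ hide powers of $\log n$, and $n$ is always large.

Let $(\psi_j)$ be an orthonormal basis of $L^2$, and set $\|f\|_t^2=\sum_j\lambda_j^{-t}\langle f,\psi_j\rangle^2$. The error is measured in $\|\cdot\|_{\beta'}$.

**Assumption 2.1 (Kernel, operator and target).**

- (a) $\lambda_j\asymp j^{-\lambda}$.
- (b) $\mathcal A\psi_j=p_j\psi_j$, with $p_j\asymp j^{-p}$ and $p\le0$.
- (c) $\|f^*\|_r\le1$.
- (d) $0\le\beta'\le\beta$, $r>\beta'$, $s>0$ and $a>1$.

Put $\mu_j=p_j^2\lambda_j^\beta\asymp j^{-a}$ and $K(x,x')=\sum_j\mu_j\psi_j(x)\psi_j(x')$. The condition $a>1$ says that this transformed kernel has finite trace.

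**Assumption 2.2 (Features).** For all $x$ and all $q\ge1$,
$$\sum_{j\le q}\psi_j(x)^2\le Cq,\qquad\sum_{j>q}\mu_j\psi_j(x)^2\ge c_0q^{1-a}.$$

Both inequalities are part of the condition $\alpha_k,\beta_k=\Theta(1)$ of [1]. Summing the first over dyadic ranges gives $\sum_{j>q}\mu_j\psi_j(x)^2\le Cq^{1-a}$. We call a problem *admissible* if it satisfies both assumptions.

**Reduction to the observed function.** Let $H$ be the reproducing kernel Hilbert space of $K$, and let $\Sigma\psi_j=\mu_j\psi_j$. For $u=\mathcal Af=\sum_ju_j\psi_j$,
$$\|f\|_\beta=\|u\|_H,\qquad\mathrm{Err}(u):=\|f\|_{\beta'}^2\asymp\sum_jj^bu_j^2,\qquad\|f\|_r^2\asymp\sum_jj^su_j^2.$$
Write $\mathbf K=K(X,X)$ and $G=\mathbf K+n\gamma_nI$. By the representer theorem,
$$\mathcal A\hat f=\hat u(y)=\sum_iy_i\ell_i,\qquad\ell_i=K(\cdot,X)G^{-1}\mathbf e_i,$$
where $\mathbf e_i$ is the $i$-th coordinate vector. With $u^*=\mathcal Af^*$, the risk is $\mathbb E_\varepsilon\|\hat f-f^*\|_{\beta'}^2=B+V$, where
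$$B=\mathrm{Err}\big(\hat u(u^*(X))-u^*\big),\qquad V=\sigma^2\sum_i\mathrm{Err}(\ell_i).$$

## 3 Main Theorem: Worst-Case Risk for Inverse Problems

We take $\gamma_n=n^{-\gamma}$ with $a\le\gamma\le\infty$, where $\gamma=\infty$ means interpolation. Stronger ridges, $\gamma<a$, are the subject of [1, Theorem 4.1]. Define
$$R=n^{\min\{1,\frac{\gamma-a}{a-1}\}}\in[1,n],\qquad\theta=\min\{1,a-1\},\qquad\chi=(a-2+\tau\theta)_+.$$
For interpolation, $R=n$.

### 3.1 Upper Bounds

**Theorem 3.1 (Variance).** For every admissible problem, with probability $1-O(1/\log n)$,
$$V\le\sigma^2\,\tilde O\big(n^{\max\{b,-1\}}R^{\chi}\big).$$

**Theorem 3.2 (Bias).** For every admissible problem, with probability $1-O(1/\log n)$,
$$B\le\tilde O\big(n^{b_+-\min\{s,2a\}}R^{(a-2)_+(1-s/a)_+}\big).$$

The proofs are in Appendices C and D.

**Remark 1 (Non-commuting operators).** Let $b\le0$. The proofs also cover $\mathrm{Err}(u)=\|Tu\|^2$, for any bounded operator $T$ from $L^2$ into a Hilbert space whose singular values are $O(j^{b/2})$. Beyond this, they use only $\mu_j\asymp j^{-a}$, Assumption 2.2 and $\sum_jj^s(u_j^*)^2\le C$.

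**Remark 2 (Well-concentrated features).** Appendix C also shows that $V\le\sigma^2\rho_{k,n}\tilde O(n^{\max\{b,-1\}})$ for every $k\le n$. So the square in (1) can be dropped even when $\rho_{k,n}$ is known to be small.

### 3.2 Matching Lower Bounds

**Theorem 3.3 (Optimality).** Fix exponents as in Assumption 2.1 and $\gamma\in[a,\infty]$.

1. Every admissible problem has $V\ge\sigma^2\tilde\Omega(n^{\max\{b,-1\}})$ with probability $1-o(1)$.
2. There is an admissible problem with $|\psi_j|\le2$ such that, along an infinite sequence of sample sizes and with probability $1-o(1)$,
$$V\ge\sigma^2\,\tilde\Omega\big(n^{\max\{b,-1\}}R^\chi\big).$$
3. Let $b\le0$. There are an admissible kernel and operator with $|\psi_j|\le2$, and deterministic targets $f_n^*$ with $\|f_n^*\|_r\le1$, such that along an infinite sequence of sample sizes and with probability at least $1/2$,
$$B\ge\tilde\Omega\big(n^{-\min\{s,2a\}}R^{(a-2)_+(1-s/a)_+}\big).$$

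The kernel, operator and design distribution do not depend on $n$. The proof is in Appendix E.

**Remark 3 (The bias bound in (1)).** By part 3, that bound cannot hold over the whole source class when $b<-3(a-1)$. Its derivation takes $p_k^2\lambda_k^{\beta'}$ to be the smallest of the numbers $p_j^2\lambda_j^{\beta'}$, $j\le k$, which requires $b\ge0$. Our proofs use no estimate from [1].

## 4 Applications

### 4.1 Weakly Regularized Regression

Let $b<0$ and $a>2$. By Theorems 3.1 and 3.3, the variance decays polynomially for every admissible problem exactly when $R^{a-2+\tau}$ is a smaller power of $n$ than $n^\tau$. Equivalently,
$$\gamma<a+\frac{\tau(a-1)}{a-2+\tau}.$$
The operator thus permits a ridge polynomially smaller than $\mu_n$.

### 4.2 Min-norm Interpolation from Benign to Catastrophic Overfitting

Setting $R=n$ gives the following.

**Corollary 4.1.** Let $b<0$ and $\gamma_n=0$. Up to logarithms, the worst-case value of $V/\sigma^2$ is
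$$\begin{cases}n^{-\tau},&1<a\le1+\frac1{1+\tau},\\[2pt]n^{-(1+\tau)(2-a)},&1+\frac1{1+\tau}\le a\le2,\\[2pt]n^{a-2},&a\ge2.\end{cases}$$
If $a<2$, every admissible problem overfits benignly: with probability $1-O(1/\log n)$,
$$B+V\le\tilde O\big(n^{-\min\{s,2a\}}+\sigma^2n^{-\min\{\tau,(1+\tau)(2-a)\}}\big).$$
If $a>2$, then for every order of the operator there is an admissible problem whose risk diverges along a subsequence.

For example, when $b\le-1$ and $a=3/2$, the variance is $\sigma^2\tilde O(1/n)$, whereas (1) gives no decay.

**Example (Variable coefficients).** Let $\mathcal X\subset\mathbb R^d$ be a smooth bounded domain, and let $P$ have a density bounded above and below. Let $\mathcal A$ be a second-order uniformly elliptic operator with smooth coefficients and a uniquely solvable Dirichlet problem. We minimize the Sobolev norm of order $t+2$, with $t>d/2$, over functions vanishing on the boundary, and measure the error in $L^2$.

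By elliptic regularity, $H$ is the Sobolev space of order $t$, so $a=2t/d$. The operator $T=\mathcal A^{-1}$ has singular values $O(j^{-2/d})$, so $b=-4/d$.

To check Assumption 2.2, note that for $0<\delta\le1$,
$$\sum_j\frac{\mu_j}{\mu_j+\delta}\psi_j(x)^2=\sup\{g(x)^2:\|g\|^2+\delta\|g\|_H^2\le1\}\asymp\delta^{-1/a}.$$
The upper estimate is the Gagliardo–Nirenberg inequality. The lower one comes from a bump of width $\delta^{1/(2t)}$. Taking $\delta=q^{-a}$ gives the first inequality of the assumption, and taking $\delta=(C'q)^{-a}$ with $C'$ large then gives the second.

By Remark 1, overfitting is benign for $d/2<t<d$ and every target in the hypothesis space. For $d=3$ and $t=2$, the risk of the interpolator is $\tilde O(1/n)$.

### 4.3 Implications

**Choice of inductive bias.** In [1], the rate is found to be independent of $\beta$ once $\beta$ is large enough. For interpolation, this conclusion needs more than Assumptions 2.1 and 2.2. When $b<0$, the worst-case variance starts to deteriorate at $\lambda\beta=1+\frac1{1+\tau}-2p$, and it diverges beyond $\lambda\beta=2-2p$.

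**Why smoothing can fail.** Each low-frequency coefficient of $\hat u$ is a quadrature rule applied to the labels. In our examples the kernel makes one half of the domain costly. The rule avoids that half and therefore misintegrates a function of frequency about $n$. It repairs this error cheaply by placing large weights of opposite sign on two close points. Their noise then enters a low frequency, where $\mathcal A^{-1}$ does not damp it.

## 5 Conclusions

Under the assumptions of [1], we have found the worst-case variance exponent in every error norm, and the worst-case bias exponent for $b\le0$. For $b<0$, guaranteed benign overfitting has its threshold at $2p+\lambda\beta=2$.

At the threshold itself, our bounds exclude a polynomial rate but do not decide consistency. We do not prove that the bias bound is optimal for $b>0$. The extremal kernels are built on a binary tree, and particular kernels such as the Matérn family may do better than the worst case.

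## Appendix A. Additional Notations and Concentration Lemmas

Set
$$\Psi_q=(\psi_1,\dots,\psi_q)^\top,\qquad\kappa=(\log n/n)^a,\qquad\|g\|_*^2=\|g\|^2+\kappa\|g\|_H^2.$$
Let $H_{>m}$ be the closed span of $\{\psi_j:j>m\}$ in $H$. On this subspace, $\|g\|^2\le Cm^{-a}\|g\|_H^2$. "Dyadic" means a power of two, and $\mathbb E_t$ is expectation given $x_1,\dots,x_t$.

**Lemma A.1 (Matrix Chernoff bound).** Let $Y_t$ be adapted $q\times q$ matrices with $0\preceq Y_t\preceq LI$. Each of the following holds with probability at least $1-qe^{-z}$:
$$\sum_tY_t\preceq2\sum_t\mathbb E_{t-1}Y_t+LzI,\qquad\sum_tY_t\succeq0.6\sum_t\mathbb E_{t-1}Y_t-LzI.$$

*Proof.* Take $L=1$ and $\vartheta=\pm1$. Since $e^{\vartheta Y_t}\preceq I+(e^\vartheta-1)Y_t$, we have $\log\mathbb E_{t-1}e^{\vartheta Y_t}\preceq(e^\vartheta-1)\mathbb E_{t-1}Y_t$. By [17, Corollary 1.5], $\mathbb E\operatorname{tr}\exp(W+Y)\le\operatorname{tr}\exp(W+\log\mathbb Ee^Y)$ for fixed symmetric $W$ and random symmetric $Y$. Hence
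$$\operatorname{tr}\exp\Big(\sum_t\big(\vartheta Y_t-(e^\vartheta-1)\mathbb E_{t-1}Y_t\big)\Big)$$
is a supermartingale starting at $q$. Apply Markov's inequality. ∎

We always take $z=\log(n^3q^2)$, so a union bound over all dyadic $q$ costs $O(n^{-3})$.

**Lemma A.2.** Suppose a measure $\omega$ satisfies $\int\Psi_q\Psi_q^\top d\omega\preceq(\alpha_1+\alpha_2q\log(nq))I$ for all dyadic $q$. Then, for $1\le m\le n^3$ and $g\in H$,
$$\int g^2d\omega\le C(\alpha_1+\alpha_2m\log n)\big(\|g\|^2+m^{-a}\|g\|_H^2\big).$$

*Proof.* We may take $m$ dyadic. Split $g$ into the frequencies $j\le m$ and the bands $q/2<j\le q$, for dyadic $q>m$. Band $q$ has $L^2(\omega)$ norm at most $C(\alpha_1+\alpha_2q\log(nq))^{1/2}q^{-a/2}\|g\|_H$. Since $a>1$, the sum of these bounds is at most a constant times its first term. ∎

Let $\Phi g=g(X)$ and $\Pi=I-\Phi^*G^{-1}\Phi$ on $H$. Thus $\Pi g=g-\hat u(g(X))$.

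**Lemma A.3 (Sampling inequalities).** With probability $1-O(n^{-3})$, for all $g\in H$, $y\in\mathbb R^n$ and $\varphi\in L^2$,
$$|g(X)|^2\le Cn\|g\|_*^2,\tag{2}$$
$$\|\hat u(y)\|_*^2\le C\big(|y|^2/n+\kappa\,y^\top G^{-1}y\big),\tag{3}$$
$$\|\Pi\Sigma\varphi\|_*\le C\kappa\|\varphi\|.\tag{4}$$

*Proof.* Apply Lemma A.1 to $\Psi_q(x_t)\Psi_q(x_t)^\top$. The empirical measure then satisfies the hypothesis of Lemma A.2 with $\alpha_1=2$ and $\alpha_2=C/n$. Taking $m\asymp n/\log n$ gives (2).

If the implied constant in this choice of $m$ is small, the lower Chernoff bound gives $|g_{\le m}(X)|^2\ge\frac n2\|g_{\le m}\|^2$. Together with (2) for $g_{>m}$, this yields
$$\|g\|_*^2\le C\big(|g(X)|^2/n+\kappa\|g\|_H^2\big).\tag{5}$$
For $g=\hat u(y)$ we have $|g(X)|\le|y|$ and $\|g\|_H^2\le y^\top G^{-1}y$, which proves (3).

The operator $\Pi$ commutes with $\Phi^*\Phi$, and satisfies $0\preceq\Pi\preceq I$ and $\Pi\Phi^*\Phi\preceq n\gamma_nI$. Since $\gamma_n\le\kappa$, (5) gives $\|\Pi^{1/2}g\|_*^2\le C\kappa\|g\|_H^2$. The adjoint of the inclusion $H\to L^2$ is $\Sigma$, so also $\|\Pi^{1/2}\Sigma\varphi\|_H^2\le C\kappa\|\varphi\|^2$. Composing the two bounds gives (4). ∎

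Let $m_0$ and $m_*$ be the least dyadic numbers above $n\log^2n$ and $nR\log^2n$, respectively. Let $\mathcal M$ be the set of dyadic numbers in $[m_0,m_*]$, so $|\mathcal M|\le C\log n$. Put $\zeta=m_*^{1-a}$ and $K^m=\sum_{j>m}\mu_j\psi_j\otimes\psi_j$. The next argument is from [2].

**Lemma A.4.** The matrix $G$ is almost surely invertible, and $G\succeq c(\mathbf K+\zeta I)$ with probability $1-O(\log^{-2}n)$.

*Proof.* The diagonal entries of $K^m(X,X)\preceq\mathbf K$ are at least $c_0m^{1-a}$. Its off-diagonal part has expected squared Frobenius norm at most $Cn^2m^{1-2a}$. Hence $\mathbf K\succeq\frac{c_0}2m^{1-a}I$ with probability at least $1-Cn^2/m$. Letting $m\to\infty$ proves invertibility. If $R=n$, take $m=m_*$. If $R<n$, then $n\gamma_n=(nR)^{1-a}\ge\zeta$. ∎

## Appendix B. Bounds on Conditional Variances

For $m\in\mathcal M$ and $X_t=(x_1,\dots,x_t)$, define
$$K_t^m(x,x')=K^m(x,x')-K^m(x,X_t)\big(K^m(X_t,X_t)+\zeta I\big)^{-1}K^m(X_t,x'),$$
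$$D_t^m(x)=\zeta+K_t^m(x,x),\qquad F_t^m(x)=m^{a-1}\big(K^m(x,x)-K_t^m(x,x)\big).$$
The function $F_t^m(x)$ measures how much of the tail feature of $x$ the sample explains. We have
$$K_t^m(x,x)=\min_{c\in\mathbb R^t}\Big\{\Big\|K^m(x,\cdot)-\sum_ic_iK^m(x_i,\cdot)\Big\|_H^2+\zeta|c|^2\Big\}.$$
This shows that $D_t^m$ is nonincreasing in both $t$ and $m$. At the minimizer, the function inside the norm is $K_t^m(x,\cdot)$, so
$$\|K_t^m(x,\cdot)\|_H^2\le K_t^m(x,x)\le Cm^{1-a}.\tag{6}$$

By Assumption 2.2 and the definition of $\zeta$,
$$1/D_t^m(x)\le Cm^{a-1}\quad\text{if }F_t^m(x)\le c_0/2\text{ or }m=m_*.\tag{7}$$
Apply (7) at the first level $m'\ge m$ where its condition holds. If $m'>m$, then $F_t^{m'/2}(x)>c_0/2$. Therefore
$$\frac1{D_t^m(x)}\le Cm^{a-1}+C\sum_{m'\ge m}m'^{\,a-1}F_t^{m'}(x).\tag{8}$$
Here and below, sums over levels run over $\mathcal M$.

Define
$$A_t^m=\sup\Big\{\int\frac{g^2}{D_t^m}\,dP:g\in H_{>m},\ \|g\|_H\le1\Big\},\qquad S_m=\sum_{m'\ge m}m'^{\,a-2}.$$
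The quantity $A_t^m$ is finite and nondecreasing in $t$. The rank-one update formula reads
$$\Delta_{t+1}^m(x):=F_{t+1}^m(x)-F_t^m(x)=m^{a-1}\frac{K_t^m(x,x_{t+1})^2}{D_t^m(x_{t+1})}.$$
Integrate this in $x$, or in $x_{t+1}$, and use (6). This gives, respectively,
$$\int\Delta_{t+1}^m\,dP\le\frac Cm,\qquad\mathbb E_t\Delta_{t+1}^m(x)\le CA_t^m\quad\text{for every }x.\tag{9}$$
In particular, $\int F_n^m\,dP\le Cn/m$ for every sample.

**Lemma B.1 (Smooth functions do not concentrate on explained points).** With probability $1-O(n^{-3}\log n)$, for all $m\in\mathcal M$ and $g\in H$,
$$A_n^m\le Cm^{1-a}S_m\log n,\tag{10}$$
$$\int F_n^mg^2\,dP\le Cn\,m^{1-a}S_m\log n\,\|g\|_*^2.\tag{11}$$
If $a<2$, the right side of (11) is at most $C(n/m)\log n\,\|g\|_*^2$.

*Proof.* Let $Y_t=\int\Delta_t^m\Psi_q\Psi_q^\top dP$. By (9) and Assumption 2.2, we have $0\preceq Y_t\preceq(Cq/m)I$ and $\mathbb E_{t-1}Y_t\preceq CA_{t-1}^mI\preceq CA_n^mI$. Lemma A.1 gives, with the stated probability and for all $m\in\mathcal M$ and dyadic $q$,
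$$\int F_n^m\Psi_q\Psi_q^\top dP\preceq C\Big(nA_n^m+\frac{q\log(nq)}m\Big)I.\tag{12}$$

Let $m'\ge m$, and let $g\in H_{>m}$ with $\|g\|_H\le1$. By (12) at level $m'$ and Lemma A.2,
$$\int F_n^{m'}g^2\,dP\le Cm^{-a}\Big(nA_n^{m'}+\frac{m\log n}{m'}\Big).$$
Inserting this in (8) gives
$$m^{a-1}A_n^m\le CS_m\log n+\frac{Cn}m\sum_{m'\ge m}m'^{\,a-1}A_n^{m'}.$$
Let $Z=\max_mm^{a-1}A_n^m/S_m$, which is finite. Since $S_{m'}\le S_m$ and $m\ge n\log^2n$,
$$Z\le C\log n+\frac{C|\mathcal M|}{\log^2n}Z.$$
The last coefficient tends to zero, so (10) follows.

For (11), apply Lemma A.2 with cutoff $n$ to (12), and use (10) and $1/m\le m^{1-a}S_m$. Finally, $S_m\le Cm^{a-2}$ when $a<2$. ∎

Lemmas A.3 and B.1 hold equally for each sample $X_{-i}$ obtained by deleting $x_i$, with the same ridge $n\gamma_n$ and the same parameters. Let $\Omega_{-i}$ be the event that their conclusions hold for $X_{-i}$. Let $\Omega$ be the event that they hold for $X$ and for every $X_{-i}$, and that $G\succeq c(\mathbf K+\zeta I)$. Then $\mathbb P(\Omega)\ge1-O(\log^{-2}n)$.

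## Appendix C. Upper Bound for the Variance

There is a deterministic orthonormal system $(\varphi_j)$ such that, for all $q\ge1$,
$$\mathrm{Err}(g)\le Cn^{b_+}\Big(\sum_{j\le q}j^{-\tau}\langle g,\varphi_j\rangle^2+q^{-\tau}\|g\|_*^2\Big).\tag{13}$$
For $b<0$, take $\varphi_j=\psi_j$, or the right singular vectors of $T$ in Remark 1. For $0\le b\le a$ we have $\tau=0$, and (13) follows from $j^b\le n^b(1+(j/n)^a)$. In Remark 1 with $b=0$, it follows from the boundedness of $T$.

Summing (13), and using $b_+-\tau=\max\{b,-1\}$, gives the following.

**Lemma C.1.** Let $\mathcal I$ be a random set of indices and let $q\ge1$. Suppose that, for every fixed unit vector $\varphi\in L^2$,
$$\mathbb E\,1_\Omega\sum_{i\in\mathcal I}\|\ell_i\|_*^2\le\Lambda,\qquad\mathbb E\,1_\Omega\sum_{i\in\mathcal I}\langle\ell_i,\varphi\rangle^2\le\Lambda/q.$$
Then $\mathbb E\,1_\Omega\sum_{i\in\mathcal I}\mathrm{Err}(\ell_i)=\tilde O\big(n^{\max\{b,-1\}}\Lambda(n/q)^\tau\big)$.

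**Proof of Theorem 3.1.** A subscript $-i$ denotes an object built from $X_{-i}$. Let $m_i$ be the first $m\in\mathcal M$ with $F_{-i}^m(x_i)\le c_0/2$, or $m_*$ if there is none. By Lemma A.4, the Schur complement formula and (7), on $\Omega$,
$$(G^{-1})_{ii}\le C/D_{-i}^{m_i}(x_i)\le Cm_i^{a-1}.\tag{14}$$

Fix $m\in\mathcal M$, and put $\varrho=m/n$ and $\mathcal I_m=\{i:m_i=m\}$. For $m>m_0$,
$$1\{i\in\mathcal I_m\}\le CF_{-i}^{m/2}(x_i).\tag{15}$$
Since $x_i$ is independent of $X_{-i}$, (9) gives $\mathbb P(i\in\mathcal I_m)=\tilde O(1/\varrho)$. For $m=m_0$ this bound is trivial. By (3) and (14), $\|\ell_i\|_*^2\le C\kappa m_i^{a-1}$ on $\Omega$. Hence
$$\mathbb E\,1_\Omega\sum_{i\in\mathcal I_m}\|\ell_i\|_*^2=\tilde O(\varrho^{a-2}).\tag{16}$$

*Case $a<2$.* Block inversion of $G$ gives the leave-one-out identity
$$\langle\ell_i,\varphi\rangle=\big[G^{-1}(\Sigma\varphi)(X)\big]_i=(G^{-1})_{ii}\,g_i(x_i),\qquad g_i=\Pi_{-i}\Sigma\varphi.$$
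Both $g_i$ and the event $\Omega_{-i}\supseteq\Omega$ are independent of $x_i$. On $\Omega_{-i}$, (4) gives $\|g_i\|_*\le C\kappa$. Thus (14), (15) and (11) yield
$$\mathbb E\,1_\Omega\sum_{i\in\mathcal I_m}\langle\ell_i,\varphi\rangle^2\le Cm^{2a-2}\sum_i\mathbb E\,1_{\Omega_{-i}}\int F_{-i}^{m/2}g_i^2\,dP=\tilde O\Big(\frac{\varrho^{2a-3}}n\Big).$$
For $m=m_0$, replace $F_{-i}^{m/2}$ by $1$; the same final bound holds.

Apply Lemma C.1 with $\Lambda=\tilde O(\varrho^{a-2})$ and $q=n\varrho^{1-a}\ge1$. Level $m$ contributes $\tilde O(n^{\max\{b,-1\}}\varrho^{a-2+\tau(a-1)})$. There are $O(\log n)$ levels and $1\le\varrho\le\tilde O(R)$, so the total is $\tilde O(n^{\max\{b,-1\}}R^\chi)$.

*Case $a\ge2$.* The sum of (16) over all levels is $\tilde O(R^{a-2})$. On $\Omega$ we have $G\succeq c\zeta I$, so (3) gives $\|\hat u(y)\|^2\le\tilde O(R^{a-1}/n)|y|^2$. By duality, $\sum_i\langle\ell_i,\varphi\rangle^2=\tilde O(R^{a-1}/n)$. Lemma C.1, applied to all indices with $q=n/R$, gives $\tilde O(n^{\max\{b,-1\}}R^{a-2+\tau})$.

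In both cases, Markov's inequality with a factor $\log n$ completes the proof. ∎

**Proof of Remark 2.** In our notation, the coefficient of [1] is
$$\rho_{k,n}=\frac{n\sup_{j>k}\mu_j+\lambda_{\max}(K^k(X,X))+n\gamma_n}{\lambda_{\min}(K^k(X,X))+n\gamma_n}\ge\max\Big\{1,\frac{cn^{1-a}}{\lambda_{\min}(G)}\Big\}.$$
So (3) gives $\|\hat u(y)\|_*^2\le\tilde O(\rho_{k,n}/n)|y|^2$. Hence $\sum_i\|\ell_i\|_*^2=\tilde O(\rho_{k,n})$ and $\sum_i\langle\ell_i,\varphi\rangle^2=\tilde O(\rho_{k,n}/n)$ for unit $\varphi$. Now use (13) with $q=n$. ∎

## Appendix D. Upper Bound for the Bias

**Lemma D.1.** For every fixed $u\in L^2$,
$$\mathbb E\,1_\Omega\,u(X)^\top G^{-1}u(X)\le\tilde O\big(n^aR^{(a-2)_+}\big)\|u\|^2.$$

*Proof.* Let $m$ be the least element of $\mathcal M$ with $m^{a-1}\ge nS_m\log^2n$. It exists because $m_*$ qualifies. Either $m=m_0$ or the inequality fails at $m/2$. Since $S_{m_0}=\tilde O(n^{a-2}R^{(a-2)_+})$, in both cases
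$$m^{a-1}=\tilde O\big(n^{a-1}R^{(a-2)_+}\big).$$

Let $\Omega_t$ be the event that (10) holds at all levels with $A_t$ in place of $A_n$. It is determined by $X_t$, decreases with $t$, and contains $\Omega$. By (9), for every $x$ and every level $m'$,
$$\mathbb E\,1_{\Omega_t}F_t^{m'}(x)\le\sum_{t'<t}\mathbb E\,1_{\Omega_{t'}}\Delta_{t'+1}^{m'}(x)\le Cn\,m'^{\,1-a}S_{m'}\log n.$$
Then (8) gives
$$\mathbb E\big[1_{\Omega_t}/D_t^m(x)\big]\le Cm^{a-1}+CnS_m\log^2n\le Cm^{a-1}.$$

Put $G_t=K^m(X_t,X_t)+\zeta I$, and define
$$W_t=u(X_t)^\top G_t^{-1}u(X_t),\qquad g_t=K^m(\cdot,X_t)G_t^{-1}u(X_t).$$
Then $g_t\in H_{>m}$ and $\|g_t\|_H^2\le W_t$. Block inversion gives $W_{t+1}-W_t=(u-g_t)(x_{t+1})^2/D_t^m(x_{t+1})$. Therefore
$$\mathbb E_tW_{t+1}\le(1+2A_t^m)W_t+2\int\frac{u^2}{D_t^m}\,dP.$$
On $\Omega_t$, the choice of $m$ gives $A_t^m\le C/n$. Hence
$$\mathbb E\,1_{\Omega_{t+1}}W_{t+1}\le(1+C/n)\,\mathbb E\,1_{\Omega_t}W_t+Cm^{a-1}\|u\|^2.$$
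Iterating gives $\mathbb E\,1_\Omega W_n\le Cnm^{a-1}\|u\|^2$. Finally, $G^{-1}\preceq CG_n^{-1}$ on $\Omega$. ∎

**Proof of Theorem 3.2.** We work on $\Omega$. By (13), $\mathrm{Err}(g)\le Cn^{b_+}\|g\|_*^2$. Split $u^*$ at frequency $n$.

The low part equals $\Sigma\varphi$ with $\|\varphi\|^2\le Cn^{(2a-s)_+}$. By (4), its contribution to $B$ is $\tilde O(n^{b_+-\min\{s,2a\}})$.

Let $u=u^*_{>n}$. Then $\mathrm{Err}(u)\le Cn^{b_+-s}$ and $\mathbb E|u(X)|^2/n\le Cn^{-s}$. By (3) and Markov's inequality, it remains to show that
$$\mathbb E\,1_\Omega\,u(X)^\top G^{-1}u(X)=\tilde O\big(n^{a-s}R^{(a-2)_+(1-s/a)_+}\big).$$
Every $g\in H$ satisfies $g(X)^\top G^{-1}g(X)\le\|g\|_H^2$. If $s\ge a$, this suffices, because $\|u\|_H^2\le Cn^{a-s}$.

If $s<a$, split $u$ again at $q=nR^{(a-2)_+/a}$. The part below $q$ has squared $H$-norm at most $Cq^{a-s}$. By Lemma D.1, the part above $q$ contributes $\tilde O(q^a)\cdot q^{-s}$. Since $q^{a-s}=n^{a-s}R^{(a-2)_+(1-s/a)}$, the proof is complete. ∎

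## Appendix E. Lower Bounds

### E.1 Proof of Theorem 3.3, part 1

Work on the event of Lemma A.3, and let $j\le cn/\log n$ with $c$ small. By (4), $\|\Pi\psi_j\|\le C\kappa/\mu_j\le1/2$. Hence
$$\sum_i\psi_j(x_i)\langle\ell_i,\psi_j\rangle=1-\langle\Pi\psi_j,\psi_j\rangle\ge1/2.$$
By (2), $|\psi_j(X)|^2\le Cn$. Cauchy–Schwarz gives $\sum_i\langle\ell_i,\psi_j\rangle^2\ge c/n$. Multiply by $j^b$ and sum over $j$. ∎

### E.2 The construction

Let $\mathcal X=\{\pm1\}^{\mathbb N}$, with the uniform measure and coordinates $z_1,z_2,\dots$. A *cell* $Q$ of depth $l$ fixes $z_1,\dots,z_l$ and has measure $|Q|=2^{-l}$. Put $h_Q=1_Qz_{l+1}$, and let $E_l$ be the span of these functions at depth $l$. The *base kernel* is
$$1+\sum_Q|Q|^{a-1}h_Q\otimes h_Q.$$
It has eigenvalue $1$ on constants and $2^{-la}$ on $E_l$, and $\|h_Q\|_H^2=|Q|^{1-a}$.

We modify this kernel in stages, one for each sample size $n=2^L$ in a rapidly increasing sequence. A stage has a number $k=2^{L_0}\le n/\log^2n$ of *blocks*, which are the cells of depth $L_0$. Set
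$$N=n/k,\qquad e_*=kn^{-a},\qquad\mathcal X_\pm=\{z_L=\pm1\}.$$
Let $M$ be a large constant, fixed in Lemma E.2. Every stage performs (S1), and may also perform (S2).

**(S1)** Multiply by $M$ the eigenvalue of every $h_Q$ with $Q\subset\mathcal X_+$ of depth in $[L,3L]$.

**(S2)** Choose $m=2^J\in(n,nR]$ and an integer $\nu\ge1$ such that $\eta^2:=m^{1-a}/(\nu e_*)\le1$. Put
$$\xi=\sqrt2\,1_{\mathcal X_-}z_{J+1},\qquad v=\frac{z_L+\eta\xi}{\sqrt{1+\eta^2}},\qquad v'=\frac{\xi-\eta z_L}{\sqrt{1+\eta^2}}.$$
For each block $Q$, the eigenfunctions $1_Qz_L\in E_{L-1}$ and $1_Q\xi\in E_J$ are orthogonal and have equal norm. Replace them by $1_Qv$ and $1_Qv'$, with eigenvalues $Mn^{-a}$ and $\eta^2n^{-a}$ respectively.

A stage acts only on $E_{L-1}\oplus\dots\oplus E_{3L}$, and we keep these ranges disjoint. Either $k=1$ at every stage, or $L_0-1$ exceeds all levels used by earlier stages. Note that $n\gamma_n\le(nR)^{1-a}$.

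**Admissibility.** Use the Walsh basis in $E_l$, except for $L\le l\le3L$. On those levels use $\sqrt2\,1_{\mathcal X_\pm}w$, where $w$ runs over the Walsh functions in $E_l$ that do not involve $z_L$. For (S2), replace $wz_L$ and $w\xi$ by $wv$ and $wv'$, where $w$ runs over the Walsh functions of $z_1,\dots,z_{L_0}$. The result is an orthonormal eigenbasis bounded by $2$.

Apart from the functions $wv'$, level $l$ has between $2^{l-1}$ and $2^l$ basis functions. Their eigenvalues are of order $2^{-la}$, and their squares sum to at least $2^{l-1}$ at every point. Each stage has fewer than $n$ functions $wv'$, all with eigenvalue at most $n^{-a}$. So, over all stages, at most $2q$ of them have eigenvalue at least $q^{-a}$.

After sorting, it follows that $\mu_j\asymp j^{-a}$ and $\sum_{q<j\le Cq}\psi_j(x)^2\asymp q$ for a suitable $C$. This gives Assumption 2.2, and also the full feature condition of [1]. Set $p_j=j^{-p}$ and $\lambda_j=(\mu_j/p_j^2)^{1/\beta}$ to obtain Assumption 2.1.

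### E.3 Quadrature within a block

Let $\Gamma$ be the event that:

- no two sample points share a cell of depth $3L$;
- every cell of measure at least $6\log n/n$ contains a sample point in $\mathcal X_-$;
- every block contains between $N/2$ and $2N$ sample points.

Union and Chernoff bounds give $\mathbb P(\Gamma)\to1$.

Fix a block $Q$. Let $G_Q$ be $n\gamma_nI$ plus the Gram matrix, at the sample points in $Q$, of the part of the kernel on $\bigoplus_{l\ge L_0}E_l$. For weights $c$ on these points, write $c(g)=\sum_ic_ig(x_i)$, and call $c^\top G_Qc$ the *energy*. Let $c^Q$ minimize the energy subject to $c(1)=1$, and let $e_Q$ be the minimum. By Cauchy–Schwarz,
$$c^Q(g)^2\le e_Q\|g\|_H^2\qquad\text{for }g\in\textstyle\bigoplus_{l\ge L_0}E_l.\tag{17}$$

**A comparison rule.** Let $Z$ be a set of sample points in $Q$ that meets $\mathcal X_-$. Starting from $Q$, halve cells repeatedly, and stop at any cell that has a half containing no point of $Z\cap\mathcal X_-$. This gives a finite partition $\mathcal P$ of $Q$. For each $S\in\mathcal P$, put weight $k|S|$ on one point of $Z\cap\mathcal X_-\cap S$. Call the resulting rule $c^0$. It satisfies $c^0(1)=1$.

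For a cell $Q'\subset Q$, we have $c^0(h_{Q'})=0$ unless $Q'$ lies in some $S\in\mathcal P$ and contains its chosen point. In that case $|c^0(h_{Q'})|=k|S|$. So the energy of $c^0$ for the base kernel, including the ridge, is at most $CU$, where
$$U=k^2\sum_{S\in\mathcal P}\big(|S|^{a+1}+n^{1-a}|S|^2\big).$$
If $Z$ consists of all sample points in $Q$, then on $\Gamma$,
$$\max_{S\in\mathcal P}|S|\le12\log n/n,\qquad U\le Ce_*\log^an.\tag{18}$$

Call $Z$ *regular* if it meets $\mathcal X_-$ and satisfies
$$U\le C_0e_*,\qquad\sum_S2^{a\,\#(Z\cap S)}\le C_0N,$$
where the last sum is over the $N$ cells of depth $L$ in $Q$.

**Lemma E.1.** There is $C_0=C_0(a)\ge1$ such that a set of between $N/4$ and $2N$ independent uniform points of $Q$ is regular with probability at least $0.9$.

*Proof.* A cell of depth $l$ belongs to $\mathcal P$ with probability at most $2\exp(-n2^{-l}/16)$. For $l\le L-2$ this is a union bound over its two halves, and for larger $l$ the bound exceeds one. Setting $U=0$ when $Z$ misses $\mathcal X_-$, we obtain
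$$\mathbb EU\le2k\sum_l\big(2^{-la}+n^{1-a}2^{-l}\big)e^{-n2^{-l}/16}\le Ce_*.$$
Each count $\#(Z\cap S)$ at depth $L$ is binomial with mean at most $2$, so $\mathbb E\,2^{a\#(Z\cap S)}\le C$. The set $Z$ misses $\mathcal X_-$ with probability at most $2^{-N/4}$. Apply Markov's inequality. ∎

**Interpolating a constant.** Work on $\Gamma$, and take a cell of depth $L$ containing $j\ge1$ sample points. Halve it repeatedly, stopping whenever all the points of a cell lie in the same half. This gives at most $j$ cells $S$, of depth at most $\min\{L+j,3L\}$. A signed sum of the functions $h_S$ equals $1$ at all $j$ points. Its squared norm for the base kernel is at most
$$j\,(n2^j)^{a-1}\le n^{a-1}2^{aj}.\tag{19}$$

A *close pair* consists of two sample points in opposite halves of one cell of depth $J$ inside $\mathcal X_-$. We order it as $(i,i')$, with $z_{J+1}(x_i)=1$.

**Lemma E.2.** Suppose $\Gamma$ holds, and $Z$ is regular and contains all sample points of $Q\cap\mathcal X_+$. If $k=1$, suppose $Z$ is the whole sample. If (S2) is used, suppose $Q$ contains $\nu$ close pairs in distinct cells of depth $J$.

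Then $e_Q\le C_1e_*$, where $C_1=C_1(a)\ge1$ does not depend on $M$. With $M=64C_0C_1$, we have $c^Q(z_L)\le-3/4$. Under (S2), we also have $c^Q(\xi)\ge1/(2\eta)$.

*Proof.* Without (S2), take $c=c^0$. With (S2), take
$$c=c^0+t\sum_{(i,i')}(\mathbf e_i-\mathbf e_{i'}),$$
where the sum is over the $\nu$ pairs and $t$ is chosen so that $c(\xi)=1/\eta$. Since $|c^0(\xi)|\le\sqrt2$, we have $|t|\le1/(\eta\nu)$. The correction annihilates all levels below $J$, so its base energy is at most $Ct^2\nu m^{1-a}\le Ce_*$. In both cases, $c(1)=1$ and the base energy of $c$ is at most $Ce_*$.

The weights are supported in $\mathcal X_-$, so (S1) does not change their energy. Step (S2) removes two nonnegative terms and adds
$$Me_*c(v)^2+\eta^2e_*c(v')^2.$$
Since $c(z_L)=-1$, we have $c(v)=0$ and $\eta^2c(v')^2=1+\eta^2$. So the added energy is at most $2e_*$.

Earlier stages do not affect the energy. If $k>1$, they act below level $L_0$. If $k=1$, then (18) shows that $c$ annihilates the levels on which they act. Later stages change the kernel uniformly by $O(Mn'^{\,1-a})$, where $n'$ is the next sample size. Since $\sum_i|c_i|\le3/\eta$, they add at most $e_*$ when $n'$ is large enough. This proves $e_Q\le C_1e_*$.

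Next, sum the interpolants of (19) over the cells of depth $L$ in $Q\cap\mathcal X_+$. The result $g$ equals $1_{\mathcal X_+}$ at the sample points of $Q$. By (S1) and regularity, $\|g\|_H^2\le C_0Nn^{a-1}/M=C_0/(Me_*)$. So (17) gives $|c^Q(1_{\mathcal X_+})|\le1/8$, and hence $c^Q(z_L)=2c^Q(1_{\mathcal X_+})-1\le-3/4$.

Under (S2), $Me_*c^Q(v)^2\le e_Q$, so $|c^Q(v)|\le1/8$. Therefore
$$\eta\,c^Q(\xi)=\sqrt{1+\eta^2}\,c^Q(v)-c^Q(z_L)\ge1/2.\qquad∎$$

### E.4 Proof of Theorem 3.3, part 2

If $R=1$ or $\chi=0$, apply part 1 to the base kernel. Otherwise use (S2) with $\nu=1$, and let $m$ be the largest dyadic number below $nR/\log n$. Put $\varrho=m/n$. Choose a dyadic $N\ge\log^2n$ with
$$N\asymp\varrho^\theta/\log^2n\quad\text{if }b<0,\qquad N\asymp\log^2n\quad\text{if }b\ge0.$$
Then $k=n/N\to\infty$ and $\eta^2=N\varrho^{1-a}\le1$.

**Step 1: blocks with large weights.** For a sample point $x_j$, let $q_j=2^l$, where $l\in[L,J]$ is the first depth at which $x_j$ is alone in its cell. Put $q_j=m$ if there is no such depth. Call a block *good* if it contains a close pair $(i,i')$ such that the set $Z$ of its other points is regular and
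$$\sum_{x_j\in Z}q_j^{a-1}\le\frac{m^{a-1}}{32C_1}.\tag{20}$$

By (20), each $x_j\in Z$ is alone in a cell $Q_j$ of measure $1/q_j$ and depth less than $J$. In particular, the close pair is unique. With suitable signs, $g=\sum_{x_j\in Z}\pm\xi(x_j)h_{Q_j}$ equals $\xi$ on $Z$ and vanishes on the pair. It uses only unmodified eigenfunctions, so
$$\|g\|_H^2\le2\sum_{x_j\in Z}q_j^{a-1}\le\frac1{16C_1\eta^2e_*}.$$
On $\Gamma$, Lemma E.2 and (17) give
$$\sqrt2\,(c_i^Q-c_{i'}^Q)=c^Q(\xi)-c^Q(g)\ge\frac1{4\eta}.$$
Thus $|c^Q|^2\ge1/(64\eta^2)$ in every good block.

**Step 2: counting good blocks.** Condition on the assignment of points to blocks, with all counts in $[N/2,2N]$. The blocks are then independent. A given ordered pair in a block is close with probability $k/(8m)$.

Given that it is close, the other points of the block are independent and uniform, and $\mathbb P(q_j>2^l)\le2n2^{-l}$. Hence
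$$\mathbb E\sum_{x_j\in Z}q_j^{a-1}\le CNn^{a-1}\varrho^{(a-2)_+}\log n=Cm^{a-1}N\varrho^{-\theta}\log n=o(m^{a-1}).$$
By Markov's inequality and Lemma E.1, the pair makes the block good with conditional probability at least $1/2$.

These events are disjoint for different pairs. So each block is good with probability at least $cN^2k/m=cN/\varrho$. Since $kN/\varrho=n/\varrho\ge\log n$, a Chernoff bound gives at least $cn/\varrho$ good blocks with probability $1-o(1)$. On this event and $\Gamma$,
$$\sum_Q|c^Q|^2\ge c\,\frac n\varrho\cdot\frac{\varrho^{a-1}}N=ck\varrho^{a-2}.\tag{21}$$

**Step 3: from blocks to the estimator.** Let $\varphi$ be constant on blocks, with $|\varphi|=1$. Let $c=G^{-1}(\Sigma\varphi)(X)$, so that $c_i=\langle\ell_i,\varphi\rangle$. Let $\omega$ and $e$ be the functions that equal $k\sum_{x_i\in Q}c_i$ and $e_Q$, respectively, on each block $Q$.

The part of the kernel on levels $l\ge L_0$ does not couple different blocks, and the remaining part is constant on blocks. So on block $Q$, the equation for $c$ reads
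$$G_Q\,c|_Q=[\Sigma(\varphi-\omega)](Q)\,\mathbf 1.$$
Since $G_Qc^Q=e_Q\mathbf 1$, it follows that
$$c|_Q=\frac{\omega(Q)}k\,c^Q,\qquad\varphi-\omega=\frac1k\Sigma^{-1}(e\omega).\tag{22}$$

On block-constant functions, $\Sigma^{-1}$ has $L^\infty$ operator norm at most $Ck^a$. Indeed, the projection onto each $E_l$ has $L^\infty$ norm at most $2$. Earlier stages add a fixed operator, whose norm is at most $k^a$ if the sample sizes grow fast enough.

Next, use the rule $c^0$ built from all the points of a block. By (18) and $|v|,|v'|\le2$, on $\Gamma$ every block satisfies
$$e_Q\le Ce_*\log^an=Ck^{1-a}(\log n/N)^a=o(k^{1-a}).$$
So (22) gives $\|\varphi-\omega\|_\infty=o(1)\|\omega\|_\infty$, and hence $|\omega|\ge1/2$ everywhere. By (21) and (22),
$$\sum_i\langle\ell_i,\varphi\rangle^2\ge c\varrho^{a-2}/k.$$

Apply this to the constant function, whose index is of order $1$, and to the $k/2$ Walsh functions in $E_{L_0-1}$, whose indices are of order $k$. We obtain
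$$V\ge c\sigma^2\varrho^{a-2}\big(k^{-1}+k^b\big).$$
Up to logarithms, $\varrho=R$, and $k$ equals $n/R^\theta$ if $b<0$ and $n$ if $b\ge0$. In both cases this is the claimed bound. ∎

### E.5 Proof of Theorem 3.3, part 3

Take $k=1$ at every stage, and write $e=e_{\mathcal X}$. With probability at least $0.8$, $\Gamma$ holds and the whole sample is regular. The identities (22), with $k=1$ and $\varphi=1$, give
$$\langle\hat u(u(X)),1\rangle=\frac{c^{\mathcal X}(u)}{1+e}.$$
The bias is at least a constant times the squared error in this one coefficient. Each target $u=\mathcal Af_n^*$ below has bounded source norm, so a constant rescaling gives $\|f_n^*\|_r\le1$.

*Case 1: $s\ge2a$.* Omit (S2) and take $u=1$. Summing the interpolants of (19) over all cells of depth $L$ gives a function $g$ that equals $1$ on the sample, with $\|g\|_H^2\le C_0n^a$. By (17), $e\ge n^{-a}/C_0$. The coefficient error is $e/(1+e)$, so $B\ge cn^{-2a}$.

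*Case 2: $s<2a$, and at least one of $a\le2$, $s\ge a$, $R=1$ holds.* Omit (S2) and take $u=n^{-s/2}z_L$, which has mean zero. Lemma E.2 gives $e\le1$ and $|c^{\mathcal X}(z_L)|\ge3/4$. So $B\ge cn^{-s}$.

*Case 3: $a>2$, $s<a$ and $R>1$.* Use (S2), with $m$ and $\varrho$ as in Section E.4. The number of cells of depth $J$ in $\mathcal X_-$ with both halves occupied has mean of order $n^2/m=n/\varrho\to\infty$. Multinomial counts are negatively associated [18], so increasing functions of disjoint sets of counts have nonpositive covariance. The variance of this number is therefore at most its mean.

Take $\nu=\lceil cn/\varrho\rceil$ with $c$ small. By Chebyshev's inequality, there are $\nu$ close pairs in distinct cells with probability $1-o(1)$. Moreover, $\eta^2\asymp\varrho^{2-a}\to0$.

The function $v'$ has mean zero, and it is a basis function with index of order $q=n\eta^{-2/a}$. Take $u=q^{-s/2}v'$. Lemma E.2 gives $e\le1$ and $c^{\mathcal X}(v')\ge1/(2\sqrt2\,\eta)$. Therefore
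$$B\ge cq^{-s}\eta^{-2}\asymp n^{-s}\varrho^{(a-2)(1-s/a)}=\tilde\Omega\big(n^{-s}R^{(a-2)(1-s/a)}\big).\qquad∎$$
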